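# HOW MANY VALUES OF A CONVEX CHARACTERISTIC FUNCTION ARE NEEDED TO GENERATE $m$ RANDOM VARIATES?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\phi$ be a characteristic function that is available only through a subprogram. Assume that it is real and convex on $[0,\infty)$, that it decays at least like $t^{-1-\alpha}$, and that $1-\phi(t)$ is of exact order $t^\beta$ near the origin, where $\alpha>0$, $0<\beta<1$ and all constants are known. We show that $m$ independent variates with exactly this characteristic function can be generated from an expected total of $O((m\log^5m)^{1/(4-\beta)})$ values of $\phi$, in polynomial expected time. At strictly curved interior members of the class, such as symmetric stable laws of index $\beta$, the exponent cannot be improved, even by approximate methods. At the same members, methods that produce one conditionally exact variate after another need at least order $\sqrt m$ values. The algorithm samples from an unbiased estimate of the joint density of a whole batch, and its bound also holds, uniformly in $n$, for sums of $n$ terms.

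**Key words.** random variate generation, characteristic functions, Polya's criterion, query complexity, stable distribution, unbiased estimation, lower bounds

**AMS(MOS) subject classification.** Primary 65C10

## 1. Introduction

A subprogram returns $\phi(t)$ for any $t$ that we choose, and we want $m$ independent random variates with characteristic function $\phi$. How often must the subprogram be called? We write $N$ for the total number of calls. Our computer is that of Devroye (1986): it has a source of independent uniform variates and performs the elementary operations on real numbers in unit time.

A *Polya function* is an even continuous function that is convex on $[0,\infty)$, equals $1$ at $0$, and vanishes at infinity. For $\theta=(A,B,\alpha,\beta)$, with $A,B>0$ and $\alpha,\beta\in(0,1]$, let $M_\theta$ be the class of Polya functions with
$$\phi(t)\le At^{-1-\alpha},\qquad 1-\phi(t)\le Bt^\beta,\qquad t>0. \tag{1.1}$$
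For $b>0$, let $M_{\theta,b}$ be the subclass in which also
$$1-\phi(t)\ge bt^\beta,\qquad 0<t\le 1. \tag{1.2}$$
For example, $\exp(-|t|^\beta)$ satisfies all three inequalities strictly when $\alpha=B=1$, $b=1/2$ and $A>(2/(\beta e))^{2/\beta}$.

Devroye (1986) gave an exact generator for $M_\theta$ that also needs the value of $\int\phi$. It calls the subprogram at least once per variate, and its expected number of calls is usually infinite (see his Remark 8.2). Other exact methods require the inversion integral (Devroye (1981), Barabesi and Pratelli (2015)) or explicit knowledge of $\phi$ (Devroye (1984)). The method of Brück (2024) needs only a subprogram, but is approximate. We know of no published sublinear bound on $N$.

When the subprogram computes a *density*, calls can be saved by storing the answers, as in the adaptive rejection method of Gilks and Wild (1992). For lower bounds in that setting, see Achdou et al. (2018) and Chewi et al. (2022). Call an algorithm *sequential* if each variate has the required law conditionally on all random numbers and function values used up to the output of the preceding one. Repeated use of an exact generator is sequential, however its tables are stored and refined. We will see that such algorithms are far from optimal.

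**THEOREM 1.** *Let $\beta<1$. There is an algorithm which, given $\theta$, $b$, $m\ge3$ and a subprogram for any $\phi\in M_{\theta,b}$, returns $m$ independent variates with characteristic function $\phi$, and has*
$$E(N)=O\big((m\log^5m)^{1/(4-\beta)}\big).$$
*Its expected time is polynomial in $m$. The constants depend only upon $\theta$ and $b$.*

**THEOREM 2.** *Let $\phi\in M_{\theta,b}$, $\beta\le1$. Assume that on some compact interval $I\subset(0,\infty)$ of positive length, $\phi''\ge c_0>0$ and the inequalities defining the class are strict. Then there is a $c>0$ such that, for all large $m$, the following hold on input $\phi$.*

(i) *$E(N)\ge cm^{1/(4-\beta)}$ for every algorithm whose joint output is within total variation distance $1/3$ of the required law throughout $M_{\theta,b}$.*

(ii) *$E(N)\ge c\sqrt m$ for every sequential algorithm for $M_{\theta,b}$.*

For $\beta<1$ the optimal exponent thus lies between $1/4$ and $1/3$, and it decreases as the tails get heavier.

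The difficulty is that an unexplored piece of $\phi$ affects the density on the whole line, so that every variate depends upon values that we never read. In §§ 2 and 3 we write the density as a mixture of trigonometric densities whose frequencies can be drawn at random. In §§ 4 and 5 we generate $n$ variates from such a density with roughly $\sqrt n$ draws. The draws give an unbiased estimate of the joint density. This estimate can be negative, but it stays positive up to a stopping time that does not depend upon the draws, and that is enough for exactness. Theorem 1 is proved in §§ 6 and 7, and Theorem 2 in § 8. Sums are treated in § 9.

## 2. Inequalities for Polya functions

Except in § 8, we assume that $\phi\in M_{\theta,b}$ and $\beta<1$. All constants depend only upon $\theta$ and $b$, and those needed by the algorithm can be read off from the proofs. Define
$$q(x)=\frac{1-\cos x}{\pi x^2},\qquad q_h(x)=hq(hx),\qquad r_h(x)=\min\Big(h,\frac1{hx^2}\Big),\qquad H(x)=\min(1,|x|^{-1-\beta}).$$
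The density $q_h$ has characteristic function $(1-|t|/h)_+$. Since $q_h\le r_h$, it can be sampled by rejection. We will often use
$$\int q(y)\cos(uy)\,dy=0\qquad\text{for all integers }u\ne0. \tag{2.1}$$
Every Polya function can be written as $E(1-|t|/Z)_+$, where $Z>0$ has law $s\,d\phi'(s)$ (see Devroye (1984)). With $f$ denoting its density, we have
$$1-\phi(t)=E\min(1,|t|/Z),\qquad f(x)=Eq_Z(x).$$

**LEMMA 2.1.** *Every Polya function satisfies $f(x)\le(1-\phi(1/|x|))/|x|$. On $M_{\theta,b}$, we have $\kappa H\le f\le K_0H$ for positive constants $\kappa$, $K_0$.*

*Proof.* The first claim follows from $r_Z(x)\le|x|^{-1}\min(1,1/(Z|x|))$. As $f\le\int_0^\infty\phi$, we can take $K_0=\max(B,1+A/\alpha)$.

Choose $s>1$ with $B(s^{-\beta}+s^{\beta-1})\le b/2$. Take expectations in
$$\min(1,t/Z)\le\min(1,t/(sZ))+I_{[t/s<Z<st]}+s^{-1}\min(1,st/Z).$$
By (1.1) and (1.2), this gives $P(t/s<Z<st)\ge bt^\beta/2$ for $0<t\le1$. Set $t=1/(s\max(1,|x|))$. On the event just considered, $|Zx|\le1$, so that $q_Z(x)\ge Zq(1)\ge t/(7s)$. Hence $\kappa=b/(14s^{2+\beta})$ will do. ∎

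For integer $k$, put $p_k=2^{k\beta}$ if $k\le0$, and $p_k=2^{-k(1+\alpha)}$ if $k>0$.

**LEMMA 2.2.** (i) *For $t\ge2^{k-1}$, both one-sided derivatives satisfy $|\phi'(t)|\le K_1p_k2^{-k}$, where $K_1=\max(2B,64A)$.*

(ii) *There is a constant $K_2$ such that $\sum_kp_k2^{-j\beta}r_{2^{k-j}}\le K_2H$ for all integers $j\ge0$.*

*Proof.* By convexity, $|\phi'(t)|$ is at most $(1-\phi(t))/t$ and at most $2\phi(t/2)/t$. Use the first bound for $k\le0$ and the second for $k>0$ to obtain (i).

For (ii), write $h=2^{k-j}$. The terms with $k\le0$ are $h^\beta r_h(x)$, for distinct powers of two $h\le1$. Their sum is at most $2$. Splitting it at $h=1/|x|$ gives two geometric series, each $O(|x|^{-1-\beta})$ because $\beta<1$. Since $r_h(x)\le\min(h,h^{-\beta}|x|^{-1-\beta})$, a term with $k>0$ is at most $2^{-k\alpha}H(x)$. ∎

## 3. A representation for the density

Define
$$w_{kj}=p_k2^{-j\beta}/j^2,\qquad \eta_j=K_1j^22^{-j(1-\beta)}.$$
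Fix an integer $j_0\ge4K_2/\kappa$ so large that $\eta_j\le1/50$ for $j>j_0$, and $\sum_k\sum_{j>j_0}p_k2^{-j\beta}\le1$. Sums over $(k,j)$ extend over all integers $k$ and all $j>j_0$, and $h$ stands for $2^{k-j}$.

For a given pair $(k,j)$, set
$$a_u=\frac{\phi((u-1)h)-2\phi(uh)+\phi((u+1)h)}{w_{kj}},\qquad 2^j<u<2^{j+1},$$
and $a_u=0$ for all other integers $u$. These numbers are nonnegative. Their partial sums telescope, so each partial sum costs at most four calls. By Lemma 2.2(i),
$$\sum_ua_u\le hK_1p_k2^{-k}/w_{kj}=\eta_j.$$
In view of (2.1),
$$g_{kj}(y)=q(y)\Big(1-\sum_{u\text{ odd}}a_u\cos(uy)\Big)$$
is a density.

Let $\phi_j$ be the even polygon that interpolates $\phi$ at the points $2^k(1+i2^{-j})$, for all integers $k$ and $0\le i<2^j$. It is a Polya function, and it is integrable because $\phi_j(t)\le\phi(t/2)$. Let $f_0$ be the density of $\phi_{j_0}$, and put
$$f_*=f_0-\sum_{k,j}w_{kj}q_h. \tag{3.1}$$

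**LEMMA 3.1.** *We have $f/2\le f_*\le f$, and*
$$f(x)=f_*(x)+\sum_{k,j}w_{kj}\,hg_{kj}(hx). \tag{3.2}$$

*Proof.* We use the Faber–Schauder expansion of $\phi$. For $2^k\le|t|\le2^{k+1}$,
$$\phi_{j-1}(t)-\phi_j(t)=\frac{w_{kj}}2\sum_{u\text{ odd}}a_u\Big(1-\Big|\frac{|t|}h-u\Big|\Big)_+ .$$
The pair of triangles multiplying $a_u$ has inverse Fourier transform $2q_h(x)\cos(uhx)$. Since $\phi_j\downarrow\phi$, the expansion converges in $L_1$ and can be inverted term by term. This gives (3.2). By Lemmas 2.1 and 2.2, the sum in (3.2) is at most
$$2\sum_{k,j}w_{kj}r_h\le 2K_2H/j_0\le\kappa H/2\le f/2.\qquad∎$$

The component $f_*$ is cheap. We sample it by the series method, as in § 8 of Devroye (1986).

**LEMMA 3.2.** *Up to $m$ independent variates with density $f_*/\int f_*$ can be generated with $O(\log m)$ expected calls, in $O(m)$ expected time.*

*Proof.* We have $f_0=\sum_s\pi_sq_s$, where $s$ runs over the positive knots of $\phi_{j_0}$, and $\pi_s$ is $s$ times the jump of the slope at $s$. Each $\pi_s$ costs three calls. By Lemma 2.2(i), the knots in $[2^k,2^{k+1})$ have total weight at most $2K_1p_k$. Moreover, $q_s\le s$ and $p_k2^k\le2^{-\alpha|k|}$. Thus, keeping only the terms with $|k|\le i$ and $j\le i$ in (3.1) causes an error of at most $K_32^{-\alpha i}$, uniformly in $x$, for a constant $K_3$.

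Use rejection from $K_0H$. For each candidate, increase $i$ until the error bound settles the decision. The probability that stage $i$ does not settle it is at most
$$\frac{\int\min(K_0H,4K_32^{-\alpha i})}{\int K_0H}=O(2^{-\gamma i}),\qquad\gamma=\frac{\alpha\beta}{1+\beta}.$$
The expected number of candidates is $O(m)$. By Wald's identity, some candidate goes beyond stage $i$ with probability $O(\min(1,m2^{-\gamma i}))$. We store the values of $\phi$, so a stage costs $O(1)$ calls when it is first reached, and none later. Summing over $i$ gives $O(\log m)$. Stage $i$ takes $O(i^2)$ operations per candidate, which gives the time bound. ∎

## 4. A positivity principle

The next lemma is proved by an induction familiar from the theory of polymer systems (Gruber and Kunz (1971), Dobrushin (1996)).

Consider finitely many variables $z_v$, divided into groups. For a real power series $F$, let $\|F\|$ be the sum of the absolute values of its coefficients, each multiplied by $2^{\text{degree}}$. For a set $S$ of groups, define $\|F\|_S$ in the same way, but replace the degree by the number of groups of $S$ that occur in the monomial. Both norms are submultiplicative, and $\|F\|_S\le\|F\|$.

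Assign a number $L(F)\in[-1,1]$ to each monomial $F$, in such a way that $L(1)=1$, and $L(FF')=L(F)L(F')$ when $F$ and $F'$ have no group in common. Extend $L$ linearly to series with summable coefficients.

**LEMMA 4.1.** *Let $\Phi$ be a series without constant term. Assume that for every group $c$, the part of $\Phi$ formed by the terms involving $c$ has norm $\|\cdot\|$ at most $1/4$. Then $L(e^\Phi)>0$, and $|L(z_ve^\Phi)|\le2L(e^\Phi)$ for all $v$.*

*Proof.* Let $\Phi_S$ consist of the terms that involve only groups of $S$. We show by induction on $|S|$ that $L(e^{\Phi_S})>0$, and that
$$\langle F\rangle_S=L(Fe^{\Phi_S})/L(e^{\Phi_S})$$
satisfies $|\langle F\rangle_S|\le\|F\|_S$. This is clear for empty $S$.

For $c\in S$, put $S'=S\setminus\{c\}$ and $W=\Phi_S-\Phi_{S'}$. Then $\|W\|_{S'}\le1/4$, so that
$$L(e^{\Phi_S})/L(e^{\Phi_{S'}})=\langle e^W\rangle_{S'}\ge2-e^{1/4}>0.$$
It remains to bound $\langle F\rangle_S$ for a monomial $F$. If $F$ involves no group of $S$, then $\langle F\rangle_S=L(F)$. Otherwise, choose $c\in S$ that occurs in $F$. Then
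$$\langle F\rangle_S=\langle Fe^W\rangle_{S'}/\langle e^W\rangle_{S'}, \tag{4.1}$$
and the absolute value of this ratio is at most
$$\|F\|_{S'}\,\frac{e^{1/4}}{2-e^{1/4}}\le2\|F\|_{S'}=\|F\|_S.\qquad∎$$

## 5. Generating a batch of variates

Let $a_1,\dots,a_D$ be unknown nonnegative numbers, $D\ge2$, whose sum does not exceed a known number $\eta\in(0,1/50]$. Assume that each partial sum $\sigma_u=a_1+\dots+a_u$ costs $O(1)$ calls. Put
$$g(y)=q(y)\Big(1-\sum_{u\text{ odd}}a_u\cos(uy)\Big).$$

**LEMMA 5.1.** *There are three methods for generating $n\ge1$ independent variates with density $g$, whose expected numbers of calls are*

(a) $O(D)$;

(b) $O(n\eta\log D)$;

(c) $O\big((1+\eta\sqrt{n\log(nD)}\,)\log D\big)$.

For (a), compute all coefficients and use rejection from $2q$.

For $0<s\le\eta$, let $T(s)$ be the odd index $u$ with $\sigma_{u-1}<s\le\sigma_u$, and let $T(s)=0$ if there is none. Binary search finds $T(s)$ with $O(\log D)$ calls. Method (b) treats each variate separately. With probability $1-\eta$, it samples from $q$. Otherwise it finds $T=T(s)$ for a uniform $s$, and samples from $q(y)(1-\cos(Ty))$, or from $q$ when $T=0$.

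The rest of this section concerns (c). Put
$$\lambda=\sqrt{2n\log(4nD)},\qquad R=\lceil10^4\eta\lambda\rceil,\qquad\rho=12\eta/R,$$
and divide $(0,\eta]$ into the $R$ *strata* $((c-1)\eta/R,\,c\eta/R]$. Call the nonzero indices among $T(c\eta/R)$, $1\le c\le R$, *heavy*. Call the other odd indices with $a_u>0$ *light*. For a light index, $(\sigma_{u-1},\sigma_u]$ lies within one stratum, so $a_u\le\eta/R$.

Now $g$ is the equal mixture of
$$g_1(y)=q(y)\Big(1-2\sum_{u\text{ heavy}}a_u\cos(uy)\Big)\quad\text{and}\quad g_2(y)=q(y)\Big(1-\sum_{c=1}^RV_c(y)\Big),$$
where $V_c(y)$ is the sum of $2a_u\cos(uy)$ over the light indices of stratum $c$. The density $g_1$ is completely known after $O(R\log D)$ calls. After $n$ coin tosses, we are left with the task of generating $n'\le n$ variates from $g_2$.

A *set-up* consists of the following steps, carried out independently for each stratum $c$.

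1. Generate an integer $G_c\ge0$ with $P(G_c\ge d)=2^{-d}$.
2. Generate $G_c$ independent values $T_v=T(s_v)$, with $s_v$ uniform on the stratum.
3. Attach to each value a variable $z_v$ of group $c$ and a weight $\rho_v$, equal to $\rho/G_c$ if $T_v$ is light, and to $0$ otherwise.

A set-up costs $O(R\log D)$ expected calls. For every outcome, the weights in one group add up to at most $\rho$. So do the weights of all variables with a given frequency $T_v$, since a light index belongs to only one stratum. The sum of all weights is at most $12\eta\le1/4$.

On a product of $d$ distinct variables of group $c$, define $L$ to be
$$(G_c/3)^d\,(G_c-d)!/G_c!.$$
Let $L$ vanish on monomials with a repeated variable, and extend it multiplicatively over the groups. For $G\ge d\ge1$ we have $G!/(G-d)!\ge(G!)^{d/G}\ge(G/e)^d$. Thus $L$ meets the requirements of § 4.

For real $y_1,\dots,y_i$, define
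$$P_i(z)=\prod_{l=1}^i\Big(1-\sum_v\rho_vz_v\cos(T_vy_l)\Big),\qquad\Lambda_i=L(P_i),\qquad\Gamma(u)=\sum_{l=1}^i\cos(uy_l).$$
Call the sequence *good* if $|\Gamma(u)|\le2\lambda$ for $u=1,\dots,nD$. The empty sequence is good. Note that goodness does not depend upon the set-up.

Randomly truncated expansions such as $\Lambda_i$ are a standard source of unbiased estimates (see e.g. Beskos et al. (2006)). The point here is that so few draws already make the estimate positive.

**LEMMA 5.2.** (i) *For all fixed $y_1,\dots,y_i$, we have $E(\Lambda_i)\prod_lq(y_l)=\prod_lg_2(y_l)$.*

(ii) *If $i\le n$ and the sequence is good, then for every outcome of the set-up, $\Lambda_i>0$, and the numbers $\mu_v=L(z_vP_i)/\Lambda_i$ lie in $[-2,2]$.*

*Proof.* Expand $P_i$, and collect the terms according to the set $A_c$ of factors that contribute a variable of group $c$. Let $d=|A_c|\ge1$. Only assignments of distinct variables survive under $L$. There are $G_c!/(G_c-d)!$ of these if $G_c\ge d$, and none otherwise. Given $G_c$, distinct draws are independent, and
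$$E(\rho_v\cos(T_vy)\mid G_c)=6V_c(y)/G_c.$$
The expected contribution of group $c$ is therefore
$$2^dP(G_c\ge d)\prod_{l\in A_c}(-V_c(y_l))=\prod_{l\in A_c}(-V_c(y_l)).$$
The groups are independent. Summing over all choices of disjoint sets $A_1,\dots,A_R$ gives $\prod_l(1-\sum_cV_c(y_l))$, which is (i).

Each factor of $P_i$ differs from $1$ by at most $1/2$ in the norm $\|\cdot\|$. Expanding the logarithms, and writing products of cosines as sums, we obtain $P_i=e^\Phi$ with
$$\Phi=-\sum_{d\ge1}\frac{2^{-d}}d\sum_{\text{signs}}\ \sum_{v_1,\dots,v_d}\Gamma(\pm T_{v_1}\pm\dots\pm T_{v_d})\prod_{r=1}^d\rho_{v_r}z_{v_r}. \tag{5.1}$$
To bound the terms involving group $c$, we may by symmetry require $v_1$ to be in $c$ and drop the factor $1/d$. There are two types of terms.

In the first type, the argument of $\Gamma$ is not zero. Then $|\Gamma|\le2\lambda d$. This follows from goodness if $d\le n$, and from $|\Gamma|\le n$ if $d>n$.

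In the second type, the argument is zero, and $|\Gamma|\le n$. Such a term vanishes unless $d\ge2$. The signs and $v_1,\dots,v_{d-1}$ then determine $T_{v_d}$, so that the admissible $v_d$ have total weight at most $\rho$.

The norm of the terms involving $c$ is thus at most
$$\sum_{d\ge1}2^d\rho\,4^{1-d}\,2\lambda d+\sum_{d\ge2}2^d\rho^24^{2-d}n=16\rho\lambda+8\rho^2n\le\frac1{50}, \tag{5.2}$$
where we used $\rho\lambda\le12\cdot10^{-4}$ and $n\le\lambda^2$. Lemma 4.1 gives (ii). ∎

When $n'\ge1$, we generate the variates from $g_2$ as follows.

**A1.**

> REPEAT
>
> > Perform a fresh set-up. Set $i\leftarrow0$.
> >
> > REPEAT
> >
> > > Generate and output $y_{i+1}$ with density $q(y)\big(1-\sum_v\rho_v\mu_v\cos(T_vy)\big)$, where the $\mu_v$ belong to $y_1,\dots,y_i$.
> > >
> > > Set $i\leftarrow i+1$, $n'\leftarrow n'-1$.
> >
> > UNTIL $n'=0$ OR $(y_1,\dots,y_i)$ is not good.
>
> UNTIL $n'=0$.

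*Proof of Lemma 5.1(c).* By Lemma 5.2(ii), the function in the inner loop lies between $q/2$ and $3q/2$. By (2.1) it is a density, and we can sample it by rejection from $3q/2$. By linearity of $L$, it equals $q(y)\Lambda_{i+1}/\Lambda_i$ with $y_{i+1}=y$.

Call one pass through the outer loop a *run*, and condition on the earlier runs. Let $\Omega_i$ be the set of sequences of length $i$ at which the present run first meets its stopping condition. Given the set-up, the output of the run has density $\Lambda_i\prod_lq(y_l)$ on $\Omega_i$. The sets $\Omega_i$ do not depend upon the set-up. We may therefore average, and by Lemma 5.2(i) the density becomes $\prod_lg_2(y_l)$.

Thus a run is distributed as an i.i.d. sequence with density $g_2$, cut off at a stopping time. Since an i.i.d. sequence starts afresh at a stopping time, the concatenated output is i.i.d. with density $g_2$.

If $Y$ has density $g_2$ and $u\ge1$ is an integer, then (2.1) gives $|E\cos(uY)|\le\eta/R\le\lambda/n$. For partial sums $S_i$ of independent variables in $[-1,1]$, the maximal form of the inequality of Hoeffding (1963) states that
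$$P\Big(\max_{i\le n}|S_i-ES_i|>\lambda\Big)\le2e^{-\lambda^2/(2n)}.$$
A run therefore meets a sequence that is not good with probability at most $2nDe^{-\lambda^2/(2n)}=1/2$. The expected number of runs is at most two. Each run, given that it is started, costs $O(R\log D)$ expected calls. ∎

## 6. The algorithm and the number of calls

Put $J_k=(mp_k\log^5m)^{1/(4-\beta)}$.

**A2.**

> Give each of the positions $1,\dots,m$ an independent label: $(k,j)$ with probability $w_{kj}$, and $*$ with the remaining probability.
>
> Fill the positions labeled $*$ by Lemma 3.2.
>
> FOR each label $(k,j)$ that occurs, say $n_{kj}$ times:
>
> > Apply Lemma 5.1 to $g_{kj}$, with $n=n_{kj}$, $D=2^{j+1}$, $\eta=\eta_j$.
> >
> > IF $2^j>m$ THEN use (b), ELSE IF $2^j\le J_k$ THEN use (a), ELSE use (c).
> >
> > Divide the variates by $2^{k-j}$, and put them in the positions with this label.

Labels are easy to generate. Propose $(k,j)$ with the geometric probabilities $p_k2^{-j\beta}$, keep it with probability $j^{-2}$, and use $*$ in all other cases. By Lemma 3.1, the $m$ outputs of A2 are independent with density $f$.

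**LEMMA 6.1.** *Algorithm A2 has $E(N)=O((m\log^5m)^{1/(4-\beta)})$.*

*Proof.* The label $*$ costs $O(\log m)$. Method (a) costs $O(\sum_kJ_k)$, which is of the stated order because $p_k$ decreases geometrically in $|k|$. Since $E(n_{kj})=mw_{kj}$, method (b) costs at most a constant times
$$\sum_k\sum_{2^j>m}mw_{kj}\eta_j\,j=K_1m\sum_kp_k\sum_{2^j>m}j2^{-j}=O(\log m).$$

Method (c) is used only when $D\le2m$. By Jensen's inequality, its expected cost for the label $(k,j)$ is at most a constant times
$$\min(1,mp_k)\log m+\eta_j\sqrt{mw_{kj}}\,\log^{3/2}m.$$
The first terms add up to $O(\log^3m)$ over all $k$ and all $j\le\log_2m$. The second term equals
$$K_1j\sqrt{mp_k}\,2^{-j(2-\beta)/2}\log^{3/2}m=O\big(J_k^{(4-\beta)/2}\,2^{-j(2-\beta)/2}\big).$$
Its sum over $2^j>J_k$ is $O(J_k)$, and we sum over $k$ as before. ∎

## 7. The cost of the arithmetic

The numbers $\mu_v$ are ratios of finite sums, but these sums can have exponentially many terms. Here the general rejection principle of Devroye (1986, § 4) helps: an acceptance probability may be replaced by an independently generated variable in $[0,1]$ with the same mean. In the rejection step of A1, it is thus enough to have, for each candidate, fresh unbiased estimates of the $\mu_v$ with values in $[-2,2]$.

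We obtain them from (4.1), using the Poisson estimate of an exponential (Beskos et al. (2006)) and a subcritical recursion in the spirit of Anand and Jerrum (2022).

**LEMMA 7.1.** *Under the conditions of Lemma 5.2(ii), a variable in $[-2,2]$ with mean $\mu_v$ can be generated without further calls, in expected time $O(n+R+\sum_cG_c)$.*

*Proof.* Let $\delta=1/50$, and use the notation of Lemma 4.1 for the series (5.1). By symmetry, $W$ is the sum of the terms
$$-\frac{2^{-d}\,\Gamma(\pm T_{v_1}\pm\dots\pm T_{v_d})}{\#\{r:v_r\text{ in }c\}}\prod_r\rho_{v_r}z_{v_r}$$
over all $d$, all signs, and all tuples from groups of $S$ with $v_1$ in $c$. Select one term at random as follows.

1. Choose a type and a degree $d$, with probability $1/\delta$ times the corresponding summand of (5.2). Choose the signs uniformly.
2. Choose $v_1$ in $c$ with probabilities $\rho_v/\rho$.
3. Choose the remaining variables with probabilities $4\rho_v$, with one exception. In the second type, choose $v_d$ among the variables that make the argument of $\Gamma$ zero, with probabilities $\rho_v/\rho$.

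Put $\hat W=0$ if any choice falls in the leftover probability, or if the result is not a term of $W$ of the chosen type. Otherwise, let $\hat W$ be the term divided by $\delta$ times its probability of selection. That probability is $2\lambda d\prod\rho_{v_r}/\delta$ for the first type, and $n\prod\rho_{v_r}/\delta$ for the second. Hence $E\hat W=W/\delta$ and $\|\hat W\|\le1$. The mean of $d$ is $3$ within each type.

Let $Q$ be the product of a Poisson$(\delta)$ number of independent copies of $\hat W$, so that $EQ=e^{W-\delta}$. Let $Q'$ be distributed as $Q$ given that this number is positive. With $\varepsilon=1-e^{-\delta}$, formula (4.1) becomes
$$\langle F\rangle_S=E\langle FQ\rangle_{S'}\sum_{l\ge0}\Big(2\varepsilon\,E\frac{1-\langle Q'\rangle_{S'}}2\Big)^l .$$

We now define a procedure $\mathrm{EST}(F,S)$ for multiples $F$ of monomials. If $F$ involves no group of $S$, it returns $L(F)$. Otherwise it takes a *step*: it picks such a group $c$, generates $\nu$ with $P(\nu=l)=(1-2\varepsilon)(2\varepsilon)^l$, and returns
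$$\frac{\mathrm{EST}(FQ,S')}{1-2\varepsilon}\prod_{l=1}^\nu\frac{1-\mathrm{EST}(Q'_l,S')}2 .$$
All random choices are independent. Since $1-2\varepsilon\ge1/2$, induction on $|S|$ shows that the procedure halts, has mean $\langle F\rangle_S$, and is bounded in absolute value by $\|F\|_S$. With $F=z_v$ and $S$ the set of all groups, it gives the required estimate.

Define the load of a pending pair $(F,S)$ as the number of groups of $S$ occurring in $F$. A step removes one unit of load, and adds at most the total degree of the copies of $\hat W$ that it generates. The expected number of copies is
$$\delta+\frac{2\delta}{1-2\varepsilon}\le4\delta,$$
so the expected addition is at most $12\delta<1/4$. The total load starts at one and is nonnegative. Hence the expected number of steps is at most $4/3$. A step, including the terminal evaluations of $L$ that it creates, takes expected time $O(n+R+\sum_cG_c)$. ∎

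*Proof of Theorem 1.* Only the time bound remains. In methods (a) and (c), we have $n\le m$, $D\le2m$ and $E(\sum_cG_c)^2=O(R^2)=O(m\log m)$. Updating the goodness test takes $O(nD)$ operations per variate. With Lemma 7.1, a batch of size $n$ therefore takes expected time $O(nm^2)$. Method (b) takes expected time $O(j)$ per variate, and $\sum_{k,j}jw_{kj}<\infty$. Together with Lemma 3.2, this gives a total of $O(m^3)$. ∎

## 8. Lower bounds

Part (i) of Theorem 2 uses disjoint perturbations, as in the block sensitivity argument of Nisan (1991). Part (ii) is related to the envelope argument of Achdou et al. (2018).

*Proof of Theorem 2.* Fix a nonzero even $C^2$ function $\chi$ supported in $(-1/2,1/2)$, with $\int\chi=0$ and $|\chi''|\le c_0$. Let $\hat\chi(y)=\int\chi(s)\cos(sy)\,ds$. Divide $I$ into $R$ cells of length $h=|I|/R$ with midpoints $t_i$, and put
$$\chi_i(t)=h^2\chi((|t|-t_i)/h).$$
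For $\xi\in\{-1,0,1\}^R$, the function $\phi_\xi=\phi+\sum_i\xi_i\chi_i$ is convex on $[0,\infty)$. It belongs to $M_{\theta,b}$ when $R$ is large. Its density is $f+\sum_i\xi_ie_i$, where
$$e_i(x)=\pi^{-1}h^3\hat\chi(hx)\cos(t_ix).$$
By the first part of Lemma 2.1, all these densities are at most $B|x|^{-1-\beta}$.

(i) We have
$$\int\big(\sqrt{f+e_i}-\sqrt f\big)^2\ge\frac1{4B}\int e_i^2(x)|x|^{1+\beta}dx=\frac{h^{4-\beta}}{4\pi^2B}\int\hat\chi^2(y)|y|^{1+\beta}\cos^2(t_iy/h)\,dy.$$
Since $\hat\chi(y)=O(y^{-2})$, the Riemann–Lebesgue lemma shows that the last integral has a positive limit as $h\to0$, uniformly in $i$. The left-hand side is thus at least $c_1h^{4-\beta}$ for small $h$.

Let $R$ be the largest integer for which $mc_1h^{4-\beta}\ge4$. It is of order $m^{1/(4-\beta)}$. The total variation distance between the $m$-fold products of $f$ and $f+e_i$ is at least
$$1-\Big(\int\sqrt{f(f+e_i)}\Big)^m\ge1-e^{-2}.$$
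Run the algorithm on $\phi$ and on $\phi+\chi_i$ with the same uniform variates. The outputs agree unless the run on $\phi$ makes a call with $|t|$ in the interior of cell $i$. That event must therefore have probability at least $1-e^{-2}-2/3>1/6$. Summing over $i$ gives $E(N)\ge R/6$.

(ii) Take $R=\lceil\sqrt m\rceil$. Condition on the history preceding the generation of the $l$th variate, and suppose that it contains at most $R/2$ calls. The set $S$ of cells whose interiors are untouched has at least $R/2$ members.

The same history occurs under each of the finitely many $\phi_\xi$ with $\xi$ supported on $S$. Until it makes a new call, the algorithm behaves identically under all of them. Because it is sequential, the conditional law of the $l$th variate, restricted to the event of no new call, has density at most
$$\min_\xi\Big(f+\sum_{i\in S}\xi_ie_i\Big)=f-\sum_{i\in S}|e_i|.$$
Now $\int|e_i|\ge\sup|\chi_i|=h^2\sup|\chi|$. A new call therefore has conditional probability at least $c_2/R$. Summing over $l$ gives
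$$E(N)\ge\frac{c_2m}R\,P(N\le R/2).$$
We also have $E(N)\ge(R/2)P(N>R/2)$. One of the two probabilities is at least $1/2$, which proves (ii). ∎

*Remark 8.1.* All the $\phi_\xi$ have the same integral. Both bounds thus remain valid when the algorithm is told the exact value of $\int\phi$.

*Remark 8.2.* A logarithmic factor separates Theorems 1 and 2, and our constants are too large for practical use. Theorem 1 also needs both $\beta<1$ and (1.2). These keep $f$ above a multiple of $H$, whereas a general Polya density, such as $q$, can have zeros. We do not know whether the exponent $1/3$ given by Theorem 2 for $\beta=1$ is attainable.

## 9. Simulation of sums

Devroye (1986, § 9) studied sums under the condition $1-\phi(t)\sim at^\beta$ as $t\downarrow0$, with $a>0$. A member of $M_\theta$ with this property lies in some $M_{\theta,b}$. Our result needs only the two-sided bound, and not the existence of the limit.

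**COROLLARY 9.1.** *Let $\phi\in M_{\theta,b}$, $\beta<1$. For every $n$, one can generate $m\ge3$ independent copies of the sum of $n$ independent variables with characteristic function $\phi$, with*
$$E(N)=O\big((m\log^5m)^{1/(4-\beta)}\big)$$
*and in expected time polynomial in $m$. Both bounds are uniform in $n$.*

*Proof.* The function $\psi_n(t)=\phi^n(tn^{-1/\beta})$ is a Polya function, and one of its values costs one call. We have
$$1-\psi_n(t)\le n\big(1-\phi(tn^{-1/\beta})\big)\le Bt^\beta.$$
For $0<t\le n^{1/\beta}$, (1.2) gives $\psi_n(t)\le\exp(-bt^\beta)$. Since $b\le1$, it follows that $1-\psi_n(t)\ge bt^\beta/2$ on $(0,1]$. For $t>n^{1/\beta}$,
$$\psi_n(t)\le A(1-b)^{n-1}n^{(1+\alpha)/\beta}\,t^{-1-\alpha}.$$
Hence $t^{1+\alpha}\psi_n(t)$ is bounded by a constant $A'$ that does not depend upon $n$. All the $\psi_n$ thus belong to the class with parameters $(A',B,\alpha,\beta)$ and $b/2$. Apply Theorem 1 to $\psi_n$, and multiply the outputs by $n^{1/\beta}$. ∎
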